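# A Local Limit Theorem for Real Stable Polynomials and the Accuracy of the Bethe Partition Function for Prescribed Column Sums

Claude

*Autonomous unpublished manuscript*

## Summary of main results

Let $X\in\mathbb Z_{\ge0}^d$ have a real stable generating polynomial and a nonsingular covariance matrix $\Sigma$. Put $g=\max_i(\Sigma^{-1})_{ii}$. Throughout, $C$ denotes a positive absolute constant whose value may change from line to line.

1. Every value of $X$ has probability at most $\det(2\pi\Sigma)^{-1/2}\exp(C\operatorname{tr}\Sigma^{-1})$.
2. If the mean of $X$ is an integer vector and $g\le1/8$, then the mean has probability at least $\det(2\pi\Sigma)^{-1/2}\exp(-Cg^2\operatorname{tr}\Sigma)$.
3. We apply these bounds to bipartite factor graphs with multi-affine homogeneous real stable (MAHRS) functions on the left and prescribed sums on the right. When the effective resistances of an associated network are small, a determinant gives the ratio of the partition function to its Bethe approximation, with an explicit error bound.

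The bounds are informative when the variances are large. They give nothing new for permanents, and they do not cover arbitrary MAHRS functions on both sides.

## 1. An introductory example

Let $Z$ count the binary $n\times n$ matrices whose row and column sums all equal $n/2$. The Bethe approximation is
$$Z_B=\binom{n}{n/2}^{2n}2^{-n^2}.$$
Asymptotic enumeration [CM05] shows that $Z/Z_B$ is of order $n$, although $Z$ is exponential in $n^2$.

Huang and Vontobel [HV24] studied this counting problem and its MAHRS generalization. They showed that the sum-product algorithm computes $Z_B$ exponentially fast when a positive fixed point exists. They also observed numerically that $Z_B$ is a good estimate. We determine how good it is when the variances are large, allowing arbitrary weights and arbitrary forced zeros.

## 2. A setup based on weighted binary matrices

**Definition.**

1. Fix weights $\theta_{ij}\ge0$ for $i\in[n]$, $j\in[m]$, row sums $r_i$, and column sums $c_j$. Let
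$$Z=\sum_x\prod_{i,j}\theta_{ij}^{x_{ij}},$$
where $x$ ranges over binary matrices with these sums.
2. The *support graph* has the rows and columns as vertices and the cells with $\theta_{ij}>0$ as edges. We assume that it is connected. We also assume that some real matrix with the prescribed sums has entries in $(0,1)$ on the edges and zeros elsewhere.
3. Let $\beta$ maximize $\sum(\beta_{ij}\log\theta_{ij}+H_2(\beta_{ij}))$ over these real matrices. Here $H_2$ is the binary entropy.
4. Give the edge $ij$ conductance $\beta_{ij}(1-\beta_{ij})$. Let $V_u$ be the total conductance at the vertex $u$, let $\tau$ be the weighted number of spanning trees, and let $R$ be the largest effective resistance between two vertices. Put
$$\Gamma=\frac12\log\frac{2\pi\prod_uV_u}{\tau}.\tag{1}$$

## 3. The graphical-model-based approximation

Consider a standard factor graph (S-FG) with a binary variable on each edge and a local function $f_u$ at each node. Its Bethe partition function is given by
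$$\log Z_B=\max\Big\{\sum_u\big(\mathbb E_{\nu_u}\log f_u+H(\nu_u)\big)-\sum_eH_2(\beta'_e)\Big\}.\tag{2}$$
The maximum is over distributions $\nu_u$ on the supports of the $f_u$ such that both ends of each edge $e$ give it the same mean $\beta'_e$.

For Section 2, the column functions enforce the column sums. The row functions enforce the row sums and carry the weights.

## 4. Main results for binary matrices

**Theorem 1.** In the setup of Section 2:

1. We have $\log(Z/Z_B)\le\Gamma+C(n+m)R$. If $R\le1/8$, then
$$\big|\log(Z/Z_B)-\Gamma\big|\le CR^2\sum_uV_u.$$
2. If $V=\min_uV_u\ge1$, then, with no condition on $R$,
$$0\le\log(Z/Z_B)\le\frac CV\sum_u\log(2V_u).$$

**Comments.**

- If $V$ is at least a fixed multiple of $n+m$, part 2 shows that $Z_B$ is within a polynomial factor of $Z$, whatever the weights and forced zeros.
- If $R=O(1/(n+m))$, part 1 determines $Z$ up to a constant factor. In the introductory example, $e^\Gamma=n\sqrt{\pi/2}$. Thus the order in part 2 cannot be improved.

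## 5. A more general setup

A real polynomial is *real stable* if it has no zero at which every variable has positive imaginary part. All our polynomials have nonnegative coefficients. Such a polynomial $p$ defines a random vector $X$ and its *tilts* by
$$\mathbb P_h(X=y)=\frac{p_y\,e^{h\cdot y}}{p(e^h)},\qquad \mathbb P=\mathbb P_0.$$
Its *capacity* is $\operatorname{Cap}_\alpha(p)=\inf_hp(e^h)e^{-\alpha\cdot h}$. If $\mathbb E_hX=\alpha$, then
$$p_\alpha=\operatorname{Cap}_\alpha(p)\,\mathbb P_h(X=\alpha).\tag{3}$$

**Definition.**

1. Row $i\in[n]$ carries the coefficient function of an arbitrary MAHRS polynomial $p_i(z_1,\dots,z_m)$. Column $j\in[m]$, where $m\ge2$, enforces the sum $c_j$. Thus $Z$ is the coefficient of $z^c$ in $p=\prod_ip_i$.
2. We assume that some tilt of $p$ has mean $c$. Under this tilt the rows are independent, with laws $\mu_i$ and means $\beta_{ij}$, and $X$ is the vector of column sums.
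3. The numbers $w_{jk}=-\operatorname{Cov}(X_j,X_k)$, $j\ne k$, are nonnegative. We regard them as conductances on $[m]$ and assume that this network is connected. Define $V_j$, $\tau$, $R$ and $\Gamma$ from it as in Section 2. Then $V_j=\operatorname{Var}X_j=\sum_i\beta_{ij}(1-\beta_{ij})$.

## 6. Main results for the more general setup

**Known results.** For bipartite S-FGs with real stable local functions, $Z_B\le Z$ [SV19, Theorem 3.2]; see also [AO21]. The capacity bounds of [Gur15, BLP23] estimate coefficients with a loss for every variable.

Barvinok and Hartigan [BH10, BH13] proposed the Gaussian approximation for counting problems of this kind. Precise versions are known under density, regularity or expansion assumptions [BH13, IIM20]. Central limit theorems for real stable laws appear in [GLP17, MS19]. I know of no published local limit theorem in growing dimension that assumes only stability and bounds on the covariance.

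**Theorem 2.** Let $X\in\mathbb Z_{\ge0}^d$ have a real stable generating polynomial and nonsingular covariance $\Sigma$. Put $G=\Sigma^{-1}$ and $g=\max_iG_{ii}$.

1. For every $y\in\mathbb Z^d$,
$$\mathbb P(X=y)\le\det(2\pi\Sigma)^{-1/2}\,e^{C\operatorname{tr}G}.$$
2. If $\alpha=\mathbb EX$ is an integer vector and $g\le1/8$, then
$$\mathbb P(X=\alpha)\ge\det(2\pi\Sigma)^{-1/2}\,e^{-Cg^2\operatorname{tr}\Sigma}.$$

Since $\Sigma_{ii}G_{ii}\ge1$, we have $\operatorname{tr}G\le dg\le g^2\operatorname{tr}\Sigma$. So if the tilt with integer mean $\alpha$ has covariance $\Sigma$ and $g\le1/8$, then (3) gives
$$p_\alpha=\frac{\operatorname{Cap}_\alpha(p)}{\sqrt{\det(2\pi\Sigma)}}\,\exp\big(O(g^2\operatorname{tr}\Sigma)\big).$$
For variances of order $V$ and $g=O(1/V)$, the error in the exponent is $O(d/V)$. By Stirling's formula, independent symmetric binomials attain this order.

**Theorem 3.** In the setup of Section 5:

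1. We have $\log(Z/Z_B)\le\Gamma+CmR$. If $R\le1/8$, then $|\log(Z/Z_B)-\Gamma|\le CR^2\sum_jV_j$.
2. Suppose that $V_j\ge1$ and $w_{jk}\le\delta V_j$ for all $j\ne k$, where $\delta\le1/2$. Then
$$0\le\log(Z/Z_B)\le C\sum_j\Big(\delta\log\frac{V_j}{\delta}+\frac1{V_j}\Big).$$

For example, take a connected simple $k$-regular graph on $m$ vertices, with $k\ge4$ even, and use one row $z_u+z_v$ for each edge $uv$. Then $Z$ counts Eulerian orientations. Part 2 and Lemma 8 below show that $Z$ is within a factor $\exp(Cm\log k/k)$ of Pauling's estimate $\big(\binom k{k/2}2^{-k/2}\big)^m$. Asymptotic exactness of that estimate per vertex, as $k\to\infty$, was conjectured in [IMZ24].

## 7. Proofs

We extract one variable at a time, as in Gurvits's method. The new ingredient is Lemma 5, which controls how this changes the whole covariance matrix.

### 7.1 Tools

We use two groups of standard facts.

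**(F1)** Real stability with nonnegative coefficients is preserved by tilting, setting a variable to $1$, extracting a nonzero coefficient in one variable, homogenizing, and reversing all variables. Distinct coordinates have nonpositive covariance, and each coordinate is distributed as a sum of independent Bernoulli variables [BBL09].

**(F2)** Let a homogeneous polynomial $P$ be hyperbolic in the direction $e$, so that $P(x+te)=P(e)\prod_\ell(t+r_\ell(x))$ with real $r_1\le\dots\le r_D$.

- The sums $r_1+\dots+r_\ell$ are concave [BGLS01].
- Each $r_\ell$ is nondecreasing along directions in the hyperbolicity cone, which is the component of $\{P\ne0\}$ containing $e$. If this cone contains the positive orthant, then $P$ is stable [Går59].
- $P$ is a limit of hyperbolic polynomials whose $r_\ell(x)$ are distinct for all $x\notin\mathbb Re$ [Nui68].

Homogenize $p$ by adding a coordinate $X_0$, so that $\sum_{i=0}^dX_i=D$ is constant. Put $w_{ij}=-\operatorname{Cov}(X_i,X_j)$ for $i\ne j$, and $w_{ii}=0$. Then
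$$\sigma_i^2:=\operatorname{Var}X_i=\sum_jw_{ij},\qquad \Sigma(a):=\operatorname{Var}(a\cdot X)=\sum_{i<j}w_{ij}(a_i-a_j)^2.$$
Define
$$L_i(a)=\sum_jw_{ij}(a_i-a_j)^2.$$
Setting $a_0=0$ turns these forms into $d\times d$ matrices. They satisfy $0\preceq L_i\preceq\Sigma$ and $\sum_iL_i\preceq2\Sigma$.

Let $\kappa(a,b,c)$ be the joint third cumulant of $a\cdot X$, $b\cdot X$ and $c\cdot X$. It is the derivative of $\operatorname{Cov}(b\cdot X,c\cdot X)$ under tilting in the direction $a$.

For a matrix $M$, write $M_{-i}$ for the result of deleting row and column $i$. Write $M/i$ for the Schur complement, which is the form obtained by minimizing $M(a)$ over $a_i$.

**Lemma 4.** Let $S$ be a sum of independent Bernoulli variables with integer mean $k$ and variance $\sigma^2$. Put $\rho=\mathbb P(S=k)$. Then
$$-\tfrac12\log\big(2\pi(\sigma^2+C)\big)\le\log\rho\le-\tfrac12\log(2\pi\sigma^2)+C/\sigma^2,$$
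and $|\mathbb P(S=k-1)-\rho|\le C(1+\sigma)^{-3}$.

*Proof.* For $|\theta|\le\pi$,
$$|1+q(e^{\mathrm i\theta}-1)|\le e^{-q(1-q)\theta^2/5}.\tag{4}$$
For $|\theta|\le1$, the characteristic function of $S-k$ has modulus $\exp(-\sigma^2\theta^2/2+O(\sigma^2\theta^4))$ and argument $O(\sigma^2|\theta|^3)$. By (4), its real part differs from $e^{-\sigma^2\theta^2/2}$ by $O(\sigma^2\theta^4+\sigma^4\theta^6)e^{-\sigma^2\theta^2/5}$. Its imaginary part is $O(\sigma^2|\theta|^3)e^{-\sigma^2\theta^2/5}$.

For $\sigma\ge1$, Fourier inversion now shows that both probabilities equal $(2\pi\sigma^2)^{-1/2}+O(\sigma^{-3})$. For bounded $\sigma$, only the lower bound needs an argument. An integer mean is a mode [Dar64], so Chebyshev's inequality gives $\rho\ge\frac34(4\sigma+1)^{-1}$. ∎

### 7.2 Tilting and conditioning one coordinate

**Lemma 5.**

1. For every $i\in\{0,\dots,d\}$ and every $a$, we have $|\kappa(e_i,a,a)|\le L_i(a)$.
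2. Suppose that $i\ge1$, that $\sigma_i>0$, and that $\mathbb EX_i=k$ is an integer. Let $\Sigma'$ be the covariance of the other $d-1$ coordinates given $X_i=k$. For an absolute constant $C_1$ and $\varepsilon=C_1/(1+\sigma_i^2)$,
$$\Sigma'\preceq(\Sigma+\varepsilon L_i)/i.$$
If $\varepsilon<1$, then also $\Sigma'\succeq(\Sigma-\varepsilon L_i)/i$.

*Proof.* **Reduction to simple roots.** Let $P$ be the homogenized polynomial. The polynomial $P(z+t(\sum_jz_j)\mathbf 1)$, for $t>0$, has all coefficients positive and is hyperbolic in the direction $e_i$. Approximate it as in (F2). Close approximants have positive coefficients, so their hyperbolicity cones contain the positive orthant and they are stable.

Both assertions pass to limits. In part 2, a vanishingly small tilt restores the mean $k$. We may therefore assume that
$$P=P(e_i)\prod_{\ell=1}^D(z_i+r_\ell(x)),\qquad 0<r_1<\dots<r_D,$$
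where $x$ collects the other variables and is near $\mathbf 1$.

**Part 1.** Subtract a constant from $a$ so that $a_i=0$, and write $L=L_i(a)$ and $\sigma=\sigma_i$. Under the tilt $sa$, the variable $X_i$ is a Bernoulli sum with parameters $q_\ell(s)=1/(1+r_\ell(e^{sa}))$. At $x=\mathbf 1$, put
$$v_\ell=q_\ell(1-q_\ell),\qquad\gamma_{\ell j}=\frac{\partial_jr_\ell}{r_\ell},\qquad\eta_\ell=-\nabla^2r_\ell[a,a].$$
By (F2) and Euler's identity, each $\gamma_{\ell\cdot}$ is a probability vector, and all partial sums $\eta_1+\dots+\eta_\ell$ are nonnegative.

Let $\bar a_\ell$ and $\overline{a^2}_\ell$ be the averages of $a_j$ and $a_j^2$ under $\gamma_{\ell\cdot}$. Differentiating $\mathbb EX_i=\sum q_\ell$ gives $w_{ij}=\sum_\ell v_\ell\gamma_{\ell j}$. Hence $L=\sum v_\ell\overline{a^2}_\ell$. At $s=0$,
$$q_\ell'=-v_\ell\bar a_\ell,\qquad q_\ell''=2v_\ell(1-q_\ell)\bar a_\ell^2-v_\ell\overline{a^2}_\ell+q_\ell^2\eta_\ell.\tag{5}$$
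The $q_\ell$ decrease in $\ell$, so summation by parts gives $\sum q_\ell^2\eta_\ell\ge0$. Thus $\kappa(e_i,a,a)=\sum q_\ell''\ge-L$.

This inequality now holds for every stable law. Applying it to $D\mathbf 1-X$ gives $\kappa(e_i,a,a)\le L$, which proves part 1. By (5), we also obtain
$$0\le\sum q_\ell^2\eta_\ell\le2L.\tag{6}$$

**Part 2.** The form $\Sigma-L_i$ does not involve $a_i$. So for all $t>-1$ the same value of $a_i$ minimizes $(\Sigma+tL_i)(a)$, namely the value for which $\operatorname{Cov}(X_i,a\cdot X)=0$.

Take such an $a$, and again normalize $a_i=0$. Then
$$\sum q_\ell'=0,\qquad\sum|q_\ell'|\le\sigma\sqrt L,\qquad\sum(q_\ell')^2\le L.$$
Put $\rho(s)=\mathbb P_{sa}(X_i=k)$. Since
$$(\log\rho)''(0)=\operatorname{Var}(a\cdot X\mid X_i=k)-\operatorname{Var}(a\cdot X),$$
it suffices to bound this quantity in absolute value by $CL/(1+\sigma^2)$.

Let $u=e^{\mathrm i\theta}-1$ and $\Phi=\prod(1+q_\ell u)$, so that $\rho=\frac1{2\pi}\int_{-\pi}^\pi\Phi e^{-\mathrm ik\theta}d\theta$. Subscripts on $\Phi$ indicate omitted factors. By (4), the products $\Phi$, $\Phi_\ell$ and $\Phi_{\ell\ell'}$ are bounded in modulus by $E=e^{1-\sigma^2\theta^2/5}$. Using $\Phi_\ell=\Phi-q_\ell u\Phi_\ell$, we get
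$$\Phi'=-u^2\sum q_\ell'q_\ell\Phi_\ell,$$
$$\Phi''=u\Phi\sum q_\ell''-u^2\sum q_\ell''q_\ell\Phi_\ell+u^2\sum_{\ell\ne\ell'}q_\ell'q_{\ell'}'\Phi_{\ell\ell'}.\tag{7}$$
The first identity gives $|\rho'(0)|\le C\sqrt L(1+\sigma)^{-2}$. We bound the three terms of (7) in turn.

*First term.* It contributes $\kappa(e_i,a,a)(\mathbb P(X_i=k-1)-\rho(0))$ to $\rho''(0)$. By part 1 and Lemma 4, this is $O(L(1+\sigma)^{-3})$.

*Second term.* From $\Phi_\ell-\Phi_{\ell+1}=(q_{\ell+1}-q_\ell)u\Phi_{\ell,\ell+1}$ we get
$$|q_\ell^3\Phi_\ell-q_{\ell+1}^3\Phi_{\ell+1}|\le3E(q_\ell^2-q_{\ell+1}^2).$$
This also holds for $\ell=D$, with $q_{D+1}=0$. Summation by parts and (6) give $|\sum\eta_\ell q_\ell^3\Phi_\ell|\le6LE$. The other terms of (5) contribute at most $3LE$. So the second term is at most $9\theta^2LE$ in modulus.

*Third term.* For $|\theta|\le1$ we have $|1+q_\ell u|\ge1/2$. Since $\sum q_\ell'=0$, the double sum equals
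$$\Phi\bigg[\Big(\sum\frac{q_\ell'q_\ell u}{1+q_\ell u}\Big)^2-\sum\frac{(q_\ell')^2}{(1+q_\ell u)^2}\bigg].$$
Its modulus is at most $4(1+\sigma^2\theta^2)LE$. For $|\theta|>1$, the same bound follows from $\sum|q'_\ell|\le\sigma\sqrt L$.

Integration gives $|\rho''(0)|\le CL(1+\sigma)^{-3}$. Lemma 4 gives $\rho(0)\ge1/(C(1+\sigma))$, and the claim follows. ∎

We record a consequence. Part 1 gives $|\kappa(e_j,e_i,e_i)|\le w_{ij}$. So the tilt $te_i$ changes each $w_{ij}$ by a factor between $e^{-|t|}$ and $e^{|t|}$. Using part 1 once more,
$$e^{-|t|}L_i\preceq L_{i,t}\preceq e^{|t|}L_i,\qquad\Sigma_t\succeq\Sigma-(e^{|t|}-1)L_i.\tag{8}$$

### 7.3 Proof of Theorem 2, part 1

Let $K$ be a large absolute constant and put $A=K\log K$. For a positive definite matrix $M$, define
$$U(M)=-\tfrac12\log\det(2\pi M)+A\operatorname{tr}M^{-1}.$$
This function is decreasing in the positive semidefinite order. Block inversion gives
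$$U(M/i)=U(M)+\tfrac12\log(2\pi M_{ii})-A(M^{-1})_{ii},\tag{9}$$
$$U(M_{-i})\le U(M)+\tfrac12\log\frac{2\pi}{(M^{-1})_{ii}}-A(M^{-1})_{ii}.\tag{10}$$
We prove $\log\mathbb P(X=y)\le U(\Sigma)$ by induction on $d$. The case $d=0$ is trivial.

If some $G_{ii}\ge1/K$, drop the constraint on $X_i$. Induction and (10) then give the claim. So assume that all $G_{ii}<1/K$. In particular, all $\sigma_i^2>K$.

**Choice of a coordinate.** Set $G_{ij}=0$ when $i=0$ or $j=0$. The maximum principle gives $0\le G_{ij}\le G_{ii}$. For $i\ge1$, put $t_{ij}=w_{ij}(G_{ii}-G_{ij})$. Then
$$0\le t_{ij}\le w_{ij}G_{ii},\qquad\sum_jt_{ij}=(\Sigma G)_{ii}=1,$$
and
$$D_i:=\operatorname{tr}(GL_i)=1+\sum_{j\ge1}t_{ji}.$$
By Cauchy–Schwarz, $(\sum_jt_{ji})^2\le\sigma_i^2\sum_jt_{ji}G_{jj}$. Together with $\sigma_i^{-2}\le G_{ii}$, this gives $\sum_iD_i^2/\sigma_i^2\le4\operatorname{tr}G$. Also $\sum_i\operatorname{tr}(G^2L_i)\le2\operatorname{tr}G$. Hence some $i\ge1$ satisfies
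$$D_i^2/\sigma_i^2+\operatorname{tr}(G^2L_i)\le6G_{ii}.$$

Fix this $i$, and write $\sigma=\sigma_i$ and $W=D_i+A\operatorname{tr}(G^2L_i)$. Then $1\le W\le(1+6\log K)D_i$, so
$$W^2/\sigma^2\le C(\log K)^2G_{ii}.\tag{11}$$
For $0\le s\le1/2$, put $M_s=\Sigma-sL_i$. Since $L_i\preceq\Sigma$, the bounds $-\log(1-x)\le2x$ and $(1-x)^{-1}\le1+2x$ on $[0,1/2]$ give
$$U(M_s)\le U(\Sigma)+2sW,\qquad(M_s^{-1})_{ii}\ge G_{ii}.\tag{12}$$

**Tilting toward $y_i$.** Tilt by $te_i$ so that the mean of $X_i$ moves toward $y_i$. Stop when the mean reaches $y_i$ or when $|t|=1/10$. Let $\sigma_t^2$ be the tilted variance. By (8),
$$\log\frac{\mathbb P_{te_i}(X=y)}{\mathbb P(X=y)}=ty_i-\log\mathbb Ee^{tX_i}\ge\int_0^ts\,\sigma_s^2\,ds\ge\frac{t^2\sigma^2}3.\tag{13}$$
Here we may assume $\mathbb P(X=y)>0$.

*Case 1: the mean reaches $y_i$.* Put $s=2|t|+4C_1/\sigma^2$, which is at most $1/2$ for large $K$. By Lemma 5 and (8), the tilted covariance given $X_i=y_i$ dominates $M_s/i$. Moreover $(M_s)_{ii}\le\sigma_t^2$. Induction, Lemma 4, (9), (12) and (13) give
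$$\log\mathbb P(X=y)-U(\Sigma)\le-\frac{t^2\sigma^2}3+4|t|W+\frac{CW}{\sigma^2}-AG_{ii}.$$

*Case 2: $|t|=1/10$.* Put $s=2|t|$ and drop the constraint on $X_i$ in the tilted law. The remaining covariance dominates $(M_s)_{-i}$. Induction, (10), (12) and (13) give
$$\log\mathbb P(X=y)-U(\Sigma)\le-\frac{t^2\sigma^2}3+4|t|W+\frac12\log(2\pi\sigma^2)-AG_{ii}.$$
Since $\sigma^2>K$, half of the first term absorbs the logarithm.

In both cases the right side is at most $CW^2/\sigma^2-AG_{ii}$. By (11), this is negative once $K$ is large enough. ∎

### 7.4 Proof of Theorem 2, part 2

Put $F(h)=\log p(e^h)$, and let $\Sigma_h$ be the covariance under $\mathbb P_h$.

**Lemma 6.** Let $p$ be real stable in $d$ variables and let $\alpha\in\mathbb Z^d$. Let $Q$ be positive definite with diagonal entries at most $g$. Then
$$\log p_\alpha\ge\inf_h\Big\{F(h)-\alpha\cdot h-\tfrac12\operatorname{tr}(Q\Sigma_h)\Big\}+\tfrac12\log\det\frac Q{2\pi}+\frac d2-Cdg.$$

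*Proof.* We use induction on $d$, the case $d=0$ being trivial. The support of $X_d$ is an interval of integers. If $\alpha_d$ lies outside it, the infimum is $-\infty$.

Otherwise, let $p'$ be the coefficient of $z_d^{\alpha_d}$. Primes will refer to $p'$ and to the first $d-1$ coordinates. Put $b=\det Q/\det Q'\le g$.

Fix $h'$. Suppose first that $\alpha_d$ is not an endpoint of the support. Choose $h_d$ so that $\mathbb E_hX_d=\alpha_d$, and let $\sigma^2=\operatorname{Var}_hX_d$. By Lemma 4 and $\log x\le x-1$,
$$\big(F'(h')-\alpha'\cdot h'\big)-\big(F(h)-\alpha\cdot h\big)=\log\mathbb P_h(X_d=\alpha_d)\ge\tfrac12\log\frac b{2\pi}+\tfrac12-\tfrac12b\sigma^2-Cg.\tag{14}$$

Let $a$ be a centered Gaussian vector with covariance $Q$. Write $a=\hat a+\xi e_d$, where $\hat a=\mathbb E[a\mid a']$. The variable $\xi$ is independent of $\hat a$ and has variance $b$. Lemma 5 gives $\Sigma'_{h'}(a')\le(\Sigma_h+\varepsilon L_d)(\hat a)$, with $L_d$ taken under $\mathbb P_h$. Since $\mathbb EL_d(\hat a)\le4g\sigma^2$, averaging yields
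$$\operatorname{tr}(Q'\Sigma'_{h'})\le\operatorname{tr}(Q\Sigma_h)-b\sigma^2+Cg.\tag{15}$$

The terms $b\sigma^2$ cancel when we combine (14) and (15). So the expression in braces for $p'$ at $h'$ is at least the infimum for $p$, plus $\frac12\log(b/2\pi)+\frac12-Cg$.

If $\alpha_d$ is an endpoint, the same conclusion follows by letting $h_d\to\pm\infty$. Indeed, the probability in (14) tends to $1$ and $\Sigma_h\to\Sigma'_{h'}\oplus0$. Applying the induction hypothesis to $p'$ finishes the proof. ∎

It remains to show that the infimum is nearly attained at the tilt with mean $\alpha$.

**Lemma 7.** Suppose that $\mathbb EX=\alpha$, and put $B(h)=F(h)-F(0)-\alpha\cdot h$. If $Q\succeq0$ has diagonal entries at most $g$, where $0<g\le1/8$, then for all $h$,
$$\operatorname{tr}(Q\Sigma_h)\le\operatorname{tr}(Q\Sigma)+2B(h)+16g^2\operatorname{tr}\Sigma.$$

*Proof.* We work with all coordinates $0,\dots,d$, so adding a constant to $h$ changes nothing. For a set $S$ with complement $T$, put $X_S=\sum_{i\in S}X_i$. Then $\operatorname{Var}X_S=w(S,T)$, the total conductance between $S$ and $T$.

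**Step 1.** Under any tilt,
$$|\kappa(1_S,a,a)|\le2\sum_{i\in S,\,j\in T}w_{ij}(a_i^2+a_j^2).\tag{16}$$
To see this, split $a=a_S+a_T$. Lemma 5 bounds $|\kappa(1_S,a_T,a_T)|$ by $\sum w_{ij}a_j^2$. It also bounds $|\kappa(1_S,a_S,a_S)|=|\kappa(1_T,a_S,a_S)|$ by $\sum w_{ij}a_i^2$.

For $i\in S$, the same lemma gives $|\kappa(e_i,1_S,a_T)|\le\sqrt{L_i(1_S)L_i(a_T)}$. Therefore $2|\kappa(a_S,1_S,a_T)|\le\sum w_{ij}(a_i^2+a_j^2)$, and (16) follows.

Average (16) over a Gaussian vector with covariance $Q$ and $a_0=0$. This shows that the derivative of $\operatorname{tr}(Q\Sigma_h)$ in the direction $1_S$ is at most $4g\operatorname{Var}_hX_S$.

**Step 2.** Put $h^\lambda=(h-\lambda)_+$ and $S_\lambda=\{i:h_i>\lambda\}$. As $\lambda$ decreases from $\max h$ to $\min h$, the tilt $h^\lambda$ moves from $0$ to $h$, up to a constant, with velocity $1_{S_\lambda}$. Thus
$$B(h)=\int M(\lambda)\,d\lambda,\qquad M(\lambda):=\mathbb E_{h^\lambda}X_{S_\lambda}-\mathbb EX_{S_\lambda}.$$

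Fix $S=S_\lambda$. Before the path reaches $h^\lambda$, its velocity is always $1_{S'}$ for some $S'\subseteq S$. In this direction the mean of $X_S$ increases at rate $w(S',T)$. By Lemma 5, its variance changes at rate at most $\sum_{i\in S'}L_i(1_S)=w(S',T)$. Hence
$$\operatorname{Var}_{h^\lambda}X_S\le\operatorname{Var}X_S+M(\lambda).$$
Integrating Step 1 along the path gives
$$\operatorname{tr}(Q\Sigma_h)-\operatorname{tr}(Q\Sigma)\le4g\Big(B(h)+\sum_{i<j}w_{ij}|h_i-h_j|\Big),\tag{17}$$
where the conductances are those of the untilted law.

**Step 3.** Again fix $S=S_\lambda$, and put $b=\min(h^\lambda,1)$ and $\psi(s)=\mathbb E_{sb}X_S$. Raising the tilt on $S$ raises the mean of $X_S$, so $M(\lambda)\ge\psi(1)-\psi(0)$. Under the tilt $sb$,
$$\psi'=\sum_{i\in S,\,j\in T}w_{ij}b_i,\qquad|\psi''|\le\sum_{j\in T}L_j(b)\le\psi'.$$
Thus $M(\lambda)\ge(1-e^{-1})\psi'(0)\ge\psi'(0)/2$. Integrating over $\lambda$,
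$$B(h)\ge\frac12\sum_{i<j}w_{ij}\int_0^{|h_i-h_j|}\min(u,1)\,du.$$

For $x\ge0$ and $0<t\le1$, we have $x\le t/2+t^{-1}\int_0^x\min(u,1)\,du$. Take $t=8g$ and use $\sum_{i<j}w_{ij}\le\operatorname{tr}\Sigma$. This gives
$$\sum_{i<j}w_{ij}|h_i-h_j|\le4g\operatorname{tr}\Sigma+\frac{B(h)}{4g}.$$
Substitution in (17) proves the lemma. ∎

Apply both lemmas with $Q=G$. The infimum in Lemma 6 is at least $F(0)-d/2-8g^2\operatorname{tr}\Sigma$. Since $dg\le g^2\operatorname{tr}\Sigma$, part 2 of Theorem 2 follows. ∎

### 7.5 The Bethe partition function

**Lemma 8.** In the setup of Section 5,
$$\Big|\log Z_B-\log\operatorname{Cap}_c(p)+\frac12\sum_j\log(2\pi V_j)\Big|\le C\sum_j\frac1{V_j}.$$

*Proof.* For a vector $\gamma$ of Bernoulli parameters, let $\sigma(\gamma)^2=\sum\gamma_i(1-\gamma_i)$. Let $\rho(\gamma)$ be the probability that the corresponding independent sum equals its mean. Relative entropy between such vectors refers to the product laws. We have
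$$\mathrm{KL}(\gamma\|\gamma')\ge\big(\sigma(\gamma)-\sigma(\gamma')\big)^2.\tag{18}$$
Indeed, for single parameters $\sin^2\phi$ and $\sin^2\phi'$,
$$\mathrm{KL}\ge-2\log\cos(\phi-\phi')\ge\sin^2(\phi-\phi')\ge\tfrac14(\sin2\phi-\sin2\phi')^2.$$
Summing and using the Euclidean triangle inequality gives (18).

Write $\beta_j$ and $\beta_j'$ for the vectors of means in column $j$. The objective in (2) equals
$$\log\operatorname{Cap}_c(p)-\sum_i\mathrm{KL}(\nu_i\|\mu_i)+\sum_jT_j,\qquad T_j=H(\nu_j)-\sum_iH_2(\beta'_{ij}).$$
Let $\gamma$ have sum $c_j$, and let $\hat\gamma$ be its product law conditioned on that sum. Whenever the terms are finite,
$$T_j=\log\rho(\gamma)+\mathrm{KL}(\beta'_j\|\gamma)-\mathrm{KL}(\nu_j\|\hat\gamma).\tag{19}$$

*Lower bound.* Take $\nu_i=\mu_i$, and let $\nu_j$ have maximum entropy subject to the means $\beta_j$. Then $\nu_j=\hat\gamma$ for some $\gamma$ with sum $c_j$; coordinates with mean $0$ or $1$ are simply fixed. Put $\sigma=\sqrt{V_j}$ and $\Delta=|\sigma(\gamma)-\sigma|$. By (18), (19) and Lemma 4,
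$$T_j+\tfrac12\log(2\pi V_j)\ge\Delta^2-\Delta/\sigma-C/\sigma^2\ge-C/V_j.$$

*Upper bound.* Each $\mu_i$ is negatively associated [BBL09]. Split a vector $u$ into its positive and negative parts and apply Cauchy–Schwarz. This gives
$$\log\mathbb E_{\mu_i}e^{u\cdot x}\le\tfrac12\sum_j\log\mathbb E_{\mu_i}e^{2u_jx_j}.$$
By the variational formula for relative entropy,
$$\sum_i\mathrm{KL}(\nu_i\|\mu_i)\ge\tfrac12\sum_j\mathrm{KL}(\beta_j'\|\beta_j).$$
Taking $\gamma=\beta_j'$ in (19) gives $T_j\le\log\rho(\beta_j')$. So column $j$ contributes at most $\log\rho(\beta_j')-\Delta^2/2$, where now $\Delta=|\sigma(\beta_j')-\sigma|$.

If $\Delta\le\sigma/2$, Lemma 4 bounds this by
$$-\tfrac12\log(2\pi V_j)+2\Delta/\sigma-\Delta^2/2+C/V_j.$$
Otherwise it is at most $-V_j/8$. Both expressions are at most $-\frac12\log(2\pi V_j)+C/V_j$. ∎

**Proof of Theorem 3.** By (3), $Z=\operatorname{Cap}_c(p)\,\mathbb P(X=c)$, where we now work under the tilt with mean $c$.

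*Part 1.* The last column sum is determined by the others, so we apply Theorem 2 to the first $m-1$ of them. Their covariance has determinant $\tau$, by the matrix-tree theorem. The entry $G_{jj}$ is the effective resistance between $j$ and $m$, so $g\le R$.

Also $1/V_j\le R$ for every $j$. Hence $\sum_j1/V_j\le mR\le R^2\sum_jV_j$. Comparison with Lemma 8 gives both claims.

*Part 2.* The lower bound is [SV19]. For the upper bound, we discard a few column constraints.

Put $P_{jk}=w_{jk}/V_j$ and $M=I-P$. All entries of $P^\ell$, $\ell\ge1$, are at most $\delta$. Therefore
$$\big((M+\delta I)^{-1}\big)_{jj}=\sum_{\ell\ge0}(1+\delta)^{-\ell-1}(P^\ell)_{jj}\le2.$$
Choose $S\subseteq[m]$ with probability
$$\delta^{|S|}\det M_{-S}\big/\det(M+\delta I).$$
These numbers are nonnegative and sum to one; this is the familiar law of the roots of a random spanning forest. Expansion in principal minors and Cramer's rule give
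$$\Pr(j\in S)\le2\delta,\qquad\mathbb E\big[1_{j\notin S}\,((M_{-S})^{-1})_{jj}\big]\le2.\tag{20}$$
Splitting the following series at $\ell=1/\delta$, we also have
$$-\log\det M_{-S}=\sum_{\ell\ge1}\frac{\operatorname{tr}(P_{-S})^\ell}{\ell}\le\delta m\Big(1+\log\frac1\delta\Big)+\delta\operatorname{tr}(M_{-S})^{-1}.\tag{21}$$

Apply Theorem 2, part 1, to the columns outside $S$. Together with Lemma 8, this gives
$$\log\frac Z{Z_B}\le\frac12\sum_{j\in S}\log(2\pi V_j)-\frac12\log\det M_{-S}+C\sum_{j\notin S}\frac{((M_{-S})^{-1})_{jj}}{V_j}+C\sum_j\frac1{V_j}.$$
Take expectations and use (20) and (21). ∎

**Proof of Theorem 1.** Make each edge $ij$ of the support graph a left node with polynomial $z_i+\theta_{ij}z_j'$. Make all the original rows and columns right nodes. Column $j$ requires the sum $c_j$, and row $i$ requires its degree minus $r_i$.

This preserves $Z$. It also preserves (2), because the entropy of each new node cancels that of the additional edge.

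The Lagrange conditions for $\beta$ supply the tilt required in Section 5, and the resulting conductances are $\beta_{ij}(1-\beta_{ij})\le1/4$. Apply Theorem 3, with $\delta=1/(4V)$ in part 2. ∎

## 8. Future work and connections to other works

**Future work.**

- Can the error in Theorem 2, part 2, be reduced to $C\operatorname{tr}\Sigma^{-1}$?
- What replaces $\Gamma$ when both sides carry arbitrary MAHRS functions?

**Connections.**

- Sharp upper bounds for the Bethe permanent appear in [AR19] and, in terms of girth, in [DJ26]. Theorem 3 concerns large variances and makes no assumption on girth.
- Asymptotics of $Z/Z_B$ for block-structured permanents are studied in [WV26]. Spanning trees were proposed as a correction to Pauling's estimate in [IMZ24].
- Lemma 5 is in the spirit of Hájek's estimates for conditioned Bernoulli variables [Háj64]. Here concavity of hyperbolic eigenvalues takes the place of independence.

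## References

- [AO21] N. Anari and S. Oveis Gharan. A generalization of permanent inequalities and applications in counting and optimization. *Adv. Math.*, 2021.
- [AR19] N. Anari and A. Rezaei. A tight analysis of Bethe approximation for permanent. *FOCS*, 2019.
- [BBL09] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 2009.
- [BGLS01] H. Bauschke, O. Güler, A. Lewis, and H. Sendov. Hyperbolic polynomials and convex analysis. *Canad. J. Math.*, 2001.
- [BH10] A. Barvinok and J. A. Hartigan. Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Adv. Appl. Math.*, 2010.
- [BH13] A. Barvinok and J. A. Hartigan. The number of graphs and a random graph with a given degree sequence. *Random Structures Algorithms*, 2013.
- [BLP23] P. Brändén, J. Leake, and I. Pak. Lower bounds for contingency tables via Lorentzian polynomials. *Israel J. Math.*, 2023.
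- [CM05] E. R. Canfield and B. D. McKay. Asymptotic enumeration of dense 0-1 matrices with equal row sums and equal column sums. *Electron. J. Combin.*, 2005.
- [Dar64] J. N. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 1964.
- [DJ26] D. Dong and V. Jain. Optimal girth-dependent bounds for the Bethe approximation of the permanent. arXiv:2609.02017.
- [Går59] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 1959.
- [GLP17] S. Ghosh, T. M. Liggett, and R. Pemantle. Multivariate CLT follows from strong Rayleigh property. *ANALCO*, 2017.
- [Gur15] L. Gurvits. Boolean matrices with prescribed row/column sums and stable homogeneous polynomials: combinatorial and algorithmic applications. *Inform. and Comput.*, 2015.
- [Háj64] J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Ann. Math. Statist.*, 1964.
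- [HV24] Y. Huang and P. O. Vontobel. The Bethe partition function and the SPA for factor graphs based on homogeneous real stable polynomials. *ISIT*, 2024.
- [IIM20] M. Isaev, T. Iyer, and B. D. McKay. Asymptotic enumeration of orientations of a graph as a function of the out-degree sequence. *Electron. J. Combin.*, 2020.
- [IMZ24] M. Isaev, B. D. McKay, and R.-R. Zhang. Correlation between residual entropy and spanning tree entropy of ice-type models on graphs. Preprint, 2024.
- [MS19] M. Michelen and J. Sahasrabudhe. Central limit theorems and the geometry of polynomials. Preprint, 2019.
- [Nui68] W. Nuij. A note on hyperbolic polynomials. *Math. Scand.*, 1968.
- [SV19] D. Straszak and N. K. Vishnoi. Belief propagation, Bethe approximation, and polynomials. *IEEE Trans. Inf. Theory*, 2019.
- [WV26] B. Wu and P. O. Vontobel. Double-cover-based analysis of the Bethe permanent of block-structured positive matrices. arXiv:2601.17508.
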